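# Decision Making with Posterior-Shaped Ambiguity Sets: Sharp Limits for Expected Discrepancies

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian formulations of Distributionally Robust Optimisation (DRO) can build an ambiguity set by bounding the posterior expectation of a discrepancy to the model. With the squared Maximum Mean Discrepancy (MMD) this gives a ball, so the posterior chooses only a centre and a radius. The unsquared MMD has been proposed as a way to let it choose the shape as well. We ask how much shape a posterior can supply. For every posterior, we show that the expected-MMD set lies between a ball and a deformation of that ball by an operator of trace at most one. For asymptotically Gaussian posteriors at 95% credibility, it contains the usual ball shrunk by a sharp factor of about 0.885. We then show that the same constant limits *every* convex discrepancy satisfying a mild growth condition: in the worst case over models, none follows the posterior more closely than the MMD. Finally, under misspecification, any expected-MMD set that covers the data-generating process contains the smallest covering ball around the posterior predictive, up to $O(1/n)$ in squared radius.

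## 1. Introduction

A decision-maker who fits a model to data is usually much less sure about some features of the data-generating process (DGP) than about others, and a posterior records these differences. An ambiguity set that inherited them would be wide where the posterior is diffuse and thin where it is concentrated. It would then charge little for decisions whose cost is already well determined. Gupta (2019) demonstrates the value of adapting ambiguity sets to the posterior.

Bayesian Ambiguity Sets (Dellaporta et al., 2024) pursue this aim by retaining the distributions whose posterior expected discrepancy to the model is small. However, the two solved instances reduce to balls. These are the Kullback–Leibler (KL) divergence for conjugate exponential families, and the squared MMD, which yields the Robust Bayesian Ambiguity Set (RoBAS) of Dellaporta et al. (2025). In their Appendix C, the latter authors propose the expected *unsquared* MMD as a route to a posterior-informed shape, and leave its dual open.

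We ask whether this route can succeed, with the MMD or with any other discrepancy. The answer is largely negative, and it comes with sharp constants. Whatever the posterior, the expected-MMD set is within a factor of two of a ball apart from a single direction (Theorem 3.2). For Gaussian limits at 95% credibility, it reduces no robustness premium by as much as 12% relative to RoBAS (Theorem 3.6). No convex discrepancy improves on the MMD uniformly over models (Theorem 3.8). Under misspecification, the expected-MMD set is asymptotically at least as conservative as RoBAS (Theorem 3.10).

## 2. Background

Let $\xi_{1:n}$ be i.i.d. observations from the DGP $\mathbb P^\star$ on $\Xi\subseteq\mathbb R^D$, let $\{\mathbb P_\theta:\theta\in\Theta\}$ be a model, and let $\Pi$ be a posterior on $\Theta$. DRO scores a decision with cost $f:\Xi\to\mathbb R$ by $\sup_{\mathbb P\in\mathcal A}\mathbb E_{\mathbb P}[f]$ for an ambiguity set $\mathcal A$. We call the excess of this score over the nominal expected cost the *robustness premium*.

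### 2.1. Robust Bayesian Ambiguity Sets

For a kernel $k$ with Reproducing Kernel Hilbert Space $\mathcal H_k$, write $\mu_{\mathbb P}:=\mathbb E_{\mathbb P}[k(\xi,\cdot)]$. The MMD is $\mathbb D_k(\mathbb P,\mathbb Q)=\|\mu_{\mathbb P}-\mu_{\mathbb Q}\|$, and $\mathcal B^k_r(\mathbb P)$ denotes the closed MMD ball of radius $r$. RoBAS is such a ball around the posterior predictive $\bar{\mathbb P}:=\mathbb E_\Pi[\mathbb P_\theta]$. It is also a sublevel set of the expected squared MMD, since (Dellaporta et al., 2025, Lemma C.1)

$$\mathbb E_\Pi[\mathbb D_k^2(\mathbb P,\mathbb P_\theta)]=\mathbb D_k^2(\mathbb P,\bar{\mathbb P})+v,\qquad v:=\mathbb E_\Pi[\mathbb D_k^2(\bar{\mathbb P},\mathbb P_\theta)].\tag{1}$$

RoBAS uses the Nonparametric Learning posterior with MMD loss, or NPL-MMD posterior (Lyddon et al., 2018; Dellaporta et al., 2022). This is the law of a measurable minimiser $\theta_k(\mathbb Q)$ of $\mathbb D_k(\mathbb Q,\mathbb P_\theta)$, assumed to exist, under the Dirichlet Process

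$$\mathbb Q\sim\mathrm{DP}(n+\alpha,\mathbb F'),\qquad \mathbb F':=\frac{\alpha\mathbb F+n\mathbb P_n}{n+\alpha}.$$

Here $\mathbb P_n$ is the empirical measure, $\mathbb F$ is the prior centre and $\alpha\ge0$. Existing duality and excess-risk results for MMD balls (Zhu et al., 2021; Dellaporta et al., 2026) take the shape of the set as given.

### 2.2. Level Sets of Expected Distances

In Euclidean space, level sets of an average distance are known as polyellipses or generalised conics (Nagy, 2015). Erdős and Vincze showed that they cannot approximate an equilateral triangle (see Erdős & Vincze, 1982). Closest to Theorem 3.2 is an observation of Cohen et al. (2016): the Hessian of a smoothed sum of distances is comparable to a multiple of the identity outside one direction. That statement is local, with a direction that depends on the point. Ours controls a whole sublevel set with one operator.

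We also use the following inequality, due to Bonami (1970) for $j=2$.

**Theorem 2.1** (Ivanisvili et al., 2020, Theorem 2.1 with $p=1$). *If $X$ is uniform on the centred sphere of radius $R$ in $\mathbb R^j$, $j\ge2$, then $\mathbb E|X-z|\ge\sqrt{|z|^2+(1-1/j)R^2}$ for all $z\in\mathbb R^j$.*

## 3. DRO With Expected-Discrepancy Ambiguity Sets

The **expected-MMD set** is

$$\mathcal E_\epsilon(\Pi):=\{\mathbb P:\ \mathbb E_\Pi[\mathbb D_k(\mathbb P,\mathbb P_\theta)]\le\epsilon\}.$$

We make the following assumption throughout. Proofs are deferred to Appendix A.

**Assumption 3.1.** $\Xi$ is infinite, and $k$ is continuous and characteristic with $|k|\le M$.

### 3.1. Shape and Duality of the Expected-MMD Set

Write $Z:=\mu_{\mathbb P_\theta}$ for $\theta\sim\Pi$. In this subsection, let $\epsilon>\inf_\mu\mathbb E\|\mu-Z\|$. Define $r>0$ by

$$\min_{\mu\in\mathcal H_k}\mathbb E\sqrt{\|\mu-Z\|^2+r^2}=\epsilon,\tag{2}$$

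and let $m$ be the minimiser. Reweight the posterior by setting $d\tilde\Pi\propto(\|Z-m\|^2+r^2)^{-1/2}d\Pi$, and let

$$\tilde{\mathbb P}:=\mathbb E_{\tilde\Pi}[\mathbb P_\theta],\qquad \Omega:=\mathbb E_{\tilde\Pi}[u\otimes u],\qquad u:=\frac{Z-m}{\|Z-m\|},$$

with $u=0$ when $Z=m$. The operator $\Omega$ is positive semidefinite and $\operatorname{tr}\Omega\le1$.

**Theorem 3.2.** *For every posterior, $\mu_{\tilde{\mathbb P}}=m$ and*

$$\mathcal B_r^k(\tilde{\mathbb P})\ \subseteq\ \mathcal E_\epsilon(\Pi)\ \subseteq\ \{\mathbb P:\ \|(I-\Omega)(\mu_{\mathbb P}-m)\|\le r\}.$$

The same radius appears on both sides. The posterior therefore has one unit of trace to distribute, however many parameters or modes it has.

**Corollary 3.3.** *Let $e_1,\dots,e_j$ be leading orthonormal eigenfunctions of $\Omega$, and let $k_j(\xi,\xi'):=k(\xi,\xi')-\sum_{i\le j}e_i(\xi)e_i(\xi')$. Then*

$$\mathcal B_r^k(\tilde{\mathbb P})\subseteq\mathcal E_\epsilon(\Pi)\subseteq\mathcal B^{k_j}_{(1+1/j)r}(\tilde{\mathbb P}).$$

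The next result gives the exact price of hedging a $j$-dimensional space of costs.

**Theorem 3.4.** *Let $V\subset\mathcal H_k$ be a subspace of dimension $j\ge2$. Suppose that, for some distribution $\mathbb P_0$ and some $R>0$,*

$$\sup_{\mathbb P\in\mathcal E_\epsilon(\Pi)}\mathbb E_{\mathbb P}[g]\ge\mathbb E_{\mathbb P_0}[g]+R\|g\|\qquad\text{for all }g\in V.$$

*Then $r\ge\sqrt{1-1/j}\,R$. The constant is the best possible for every $j$.*

Thus protection at level $R$ in just two directions forces a full MMD ball of radius $R/\sqrt2$ into the set.

Duality, by contrast, is no obstacle. The dual left open by Dellaporta et al. (2025) follows from a standard minimax argument, once each $\theta$ has its own dual function.

**Proposition 3.5.** *For bounded measurable $f$, the worst-case risk over $\mathcal E_\epsilon(\Pi)$ equals*

$$\min_{g_0,\lambda,(g_\theta)}\ g_0+\mathbb E_\Pi\mathbb E_{\mathbb P_\theta}[g_\theta]+\lambda\epsilon\quad\text{s.t.}\quad\|g_\theta\|\le\lambda\ \ \Pi\text{-a.s.},\quad f\le g_0+\mathbb E_\Pi[g_\theta]\ \text{on }\Xi,$$

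*where $g_0\in\mathbb R$, $\lambda\ge0$ and $\theta\mapsto g_\theta\in\mathcal H_k$ is measurable.*

### 3.2. Credible Tolerance Levels

We now compare the two sets at equal credibility. Let $G\sim\mathcal N(0,1)$ have distribution function $\Phi$, and set $q_\delta:=\Phi^{-1}(1-\delta/2)$ for $\delta\in(0,1)$. Define $c_\delta$ by

$$\mathbb E\sqrt{c_\delta^2q_\delta^2+G^2}=\mathbb E|q_\delta-G|.\tag{3}$$

The right side equals $\mathbb E\max(q_\delta,|G|)$, so there is a unique solution in $(0,1)$. Numerically, $c_{0.05}\approx0.885$.

**Theorem 3.6.** *Let $\Pi_n$ be posteriors with predictives $\bar{\mathbb P}_n$. Suppose that, for some $a_n>0$, the law of $(\mu_{\mathbb P_\theta}-\mu_{\bar{\mathbb P}_n})/a_n$ converges in 1-Wasserstein distance to a non-zero centred Gaussian law on $\mathcal H_k$. Let $R_n$ and $\epsilon_n$ be the least tolerances at which $\mathcal B^k_{R_n}(\bar{\mathbb P}_n)$ and $\mathcal E_{\epsilon_n}(\Pi_n)$ contain $\mathbb P_\theta$ with posterior probability at least $1-\delta$. Then for every $0<c<c_\delta$ and all large $n$,*

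$$\mathcal B^k_{cR_n}(\bar{\mathbb P}_n)\subseteq\mathcal E_{\epsilon_n}(\Pi_n)\subseteq\mathcal B^k_{R_n/c}(\bar{\mathbb P}_n).$$

*The constant $c_\delta$ is the best possible in the first inclusion.*

The hypothesis is a Bernstein–von Mises property. It places no restriction on the rank or conditioning of the limiting covariance.

The map $\mathbb P\mapsto(1-c)\bar{\mathbb P}_n+c\mathbb P$ multiplies both the distance to $\bar{\mathbb P}_n$ and the excess cost by $c$. Hence, simultaneously for all bounded costs, the premium under the expected-MMD set is between $c$ and $1/c$ times the RoBAS premium.

### 3.3. General Convex Discrepancies

These limits might appear to stem from the Hilbert geometry of the MMD. We show that they stem from convexity, the property that makes the adversary's problem convex.

Let $\{\mathbb Q_t:t\in\mathbb R^{j+1},|t|\le1\}$ be a family of distributions that is affine in $t$. For a discrepancy $d$, write $d(t,t'):=d(\mathbb Q_t,\mathbb Q_{t'})$.

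**Assumption 3.7.** The function $d(t,t')$ is measurable, convex in $t$ and zero for $t=t'$. Moreover, $a|t-t'|^p\le d(t,t')\le A$ for some $a,p,A>0$.

For example, take mixtures of $j+2$ linearly independent, compactly supported distributions, with weights bounded away from zero. The assumption then holds for the KL divergence in either order, squared Hellinger distance, total variation, Wasserstein costs $W_s^s$ with $s\ge1$, and the MMD. No symmetry, smoothness or translation invariance is required.

Fix a random vector $Y$ in the hyperplane $\mathbb R^j\times\{0\}$, and let $e$ be a unit normal to it. Let $Y_\lambda$ be $Y$ conditioned on $|Y|\le\lambda^{-1/4}$. A *placement at scale $\lambda$* is a map $T(x)=t+\lambda Ox$ with $|t|\le1/2$ and $O$ orthogonal. For small $\lambda$, the law of $\mathbb P_\theta=\mathbb Q_{T(Y_\lambda)}$ is a posterior on a $j$-parameter model. A set that followed its shape would be flat, with no extent normal to the model.

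**Theorem 3.8.** *Suppose Assumption 3.7 holds, and consider either of the following cases.*

*(a) $Y$ is bounded, $j\ge2$, $K\subset\mathbb R^j$ is the centred ball of radius $R$, and $r_0=\sqrt{1-1/j}\,R$.*

*(b) $Y$ is a non-degenerate centred Gaussian on $\mathbb R^j$, $K$ is its $(1-\delta)$-credible ellipsoid with longest semi-axis $R$, and $r_0=c_\delta R$.*

*For every $0<\gamma<r_0$ and all sufficiently small $\lambda$, there is a placement $T$ with the following property. Every set $\{\mathbb P:\mathbb E_\Pi[d(\mathbb P,\mathbb P_\theta)]\le\epsilon\}$ that contains $\mathbb Q_{T(x)}$ for all $x\in K$ also contains $\mathbb Q_{T(\gamma e)}$. Neither constant can be increased, as the choice $d=\mathbb D_k$ shows.*

So each such discrepancy has a model in which covering the 95% credible ellipsoid forces the set to protrude by over 88% of the longest semi-axis. A cost that measures the normal coordinate has zero posterior variance, yet it is charged for this protrusion.

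Theorem 3.8 concerns the worst placement. For discrepancies given by a norm, such as total variation and $W_1$, a weaker constant holds for every Gaussian limit.

**Proposition 3.9.** *Let $Y$ be a finite-dimensional centred Gaussian vector in a normed space, and let $U(x):=\mathbb E\|x-Y\|$. If $\Pr(U(Y)\le\epsilon)\ge0.95$, then*

$$\{\|x\|\le0.27\epsilon\}\subseteq\{U\le\epsilon\}\subseteq\{\|x\|\le\epsilon\}.$$

### 3.4. Tolerance Levels under Misspecification

When the model is misspecified, the tolerance should be chosen to cover the DGP. Let $\epsilon_\star:=\mathbb D_k(\mathbb P^\star,\bar{\mathbb P})$ be the least radius at which RoBAS does so.

**Theorem 3.10.** *Let $\Pi$ be the NPL-MMD posterior, and set $C:=4M\big[1+(1+\sqrt\alpha+\sqrt{2\log(1/\delta)})^2\big]$. With probability at least $1-\delta$, every $\epsilon$ for which $\mathbb P^\star\in\mathcal E_\epsilon(\Pi)$ satisfies*

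$$\{\mathbb P:\ \mathbb D_k^2(\mathbb P,\bar{\mathbb P})\le\epsilon_\star^2-C/n\}\subseteq\mathcal E_\epsilon(\Pi).$$

This needs no regularity of the model and allows multimodal posteriors. When $\epsilon_\star$ stays bounded away from zero, the expected-MMD set can save only an $O(1/n)$ fraction of any premium. The reason is that the posterior draws are almost equidistant from $\mathbb P^\star$, so stretching the set does not help it reach the DGP.

## 4. Examples

The first two examples prove the sharpness claims. Both take place among mixtures of $j+2$ point masses. By Assumption 3.1, these embed as a $(j+1)$-dimensional simplex in $\mathcal H_k$. We use orthonormal coordinates centred at an interior point.

### 4.1. A Spherical Posterior

Let $Z$ be uniform on a small sphere of radius $L$ in $V=\mathbb R^j$. Then $m=0$, and the set extends exactly $r=\sqrt{\epsilon^2-L^2}$ in the normal direction. For $x\in V$, Taylor expansion gives

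$$\mathbb E\|x-Z\|=L+(1-1/j)\frac{\|x\|^2}{2L}+o(\|x\|^2).$$

The set therefore meets $V$ in a ball of radius $R$, with $r/R\to\sqrt{1-1/j}$ as $\epsilon\downarrow L$. The computation is the same for every placement, so Theorems 3.4 and 3.8(a) are sharp.

### 4.2. A One-Parameter Gaussian Posterior

Take $j=1$ and truncated Gaussian posteriors whose rescalings converge to $G$. In the limit, the credible radius is $q_\delta$ and the credible tolerance is $\mathbb E|q_\delta-G|$. By (3), the set ends at distance exactly $c_\delta q_\delta$ in the normal direction. Hence Theorems 3.6 and 3.8(b) are sharp.

### 4.3. A Bimodal DGP

Let the model be $\{\mathbb P_+,\mathbb P_-\}$, at MMD distance $2\Delta$, and let $\mathbb P^\star$ be their equal mixture. Suppose the posterior puts weight $w\ge1/2$ on $\mathbb P_+$. RoBAS covers the DGP at radius $(2w-1)\Delta$. The expected-MMD set needs $\epsilon\ge\Delta$. It then also contains $\mathbb P_+$, whose expected distance is $2(1-w)\Delta$, so its diameter is at least $\Delta$. As $w\to1/2$, it is larger than RoBAS by an unbounded factor.

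## 5. Conclusion

Averaging a convex discrepancy over a posterior can move and resize an ambiguity set, but it cannot reliably give the set the shape of the posterior. The expected MMD is the best such construction in the worst case, and it stays close to a ball outside one direction. For regular posteriors, and under misspecification, these results support keeping the simpler RoBAS ball.

Theorem 3.10 concerns the distribution that generated the data, and does not cover a different test distribution. We also do not claim that the constants $1+1/j$ and $0.27$ are sharp. Finally, Theorem 3.8 applies to a discrepancy fixed in advance. Choosing the kernel itself from the posterior avoids it, and is a natural direction for future work.

# Supplementary Material

## A. Proofs of Theoretical Results

For an integrable random vector $Z$ in a separable Hilbert space, write

$$U(x):=\mathbb E\|x-Z\|,\qquad\Psi(r):=\min_x\mathbb E\sqrt{\|x-Z\|^2+r^2}.$$

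The minimum is attained because the objective is convex, continuous and coercive. For $r>0$ the objective is also strictly convex and differentiable. The function $\Psi$ is continuous, strictly increasing and unbounded, with $\Psi(0)=\min U$. Hence (2) determines $r$ and $m$.

### A.1. Proof of Theorem 3.2 and Corollary 3.3

We start with the statement in the Hilbert space. Its first inclusion uses the quadratic majorant behind the algorithm of Weiszfeld (1937).

**Lemma A.1.** *For any integrable $Z$ and any $\epsilon>\min U$, we have $m=\mathbb E_{\tilde\Pi}Z$ and*

$$\{\|x-m\|\le r\}\subseteq\{U\le\epsilon\}\subseteq\{\|(I-\Omega)(x-m)\|\le r\}.$$

*Proof.* Translate so that $m=0$, and put $s:=\sqrt{\|Z\|^2+r^2}$. Then $\mathbb Es=\epsilon$. The first-order condition in (2) is $\mathbb E[Z/s]=0$, which is the first claim.

For the first inclusion,

$$\|x-Z\|\le\frac{s^2+\|x-Z\|^2}{2s}=s-\frac{\langle x,Z\rangle}{s}+\frac{\|x\|^2-r^2}{2s}.$$

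Taking expectations gives $U(x)\le\epsilon$ whenever $\|x\|\le r$.

For the second, let $y:=\langle x,u\rangle u$ and $b:=\|x-y\|$. Then $\|x-Z\|^2=b^2+\|Z-y\|^2$ and $\langle y,Z\rangle=\langle x,Z\rangle$. Applying the Cauchy–Schwarz inequality twice,

$$s\|x-Z\|\ge rb+\|Z\|\,\|Z-y\|\ge rb+\|Z\|^2-\langle x,Z\rangle=s^2-\langle x,Z\rangle+r(b-r).$$

Dividing by $s$ and taking expectations yields

$$U(x)-\epsilon\ge r\,\mathbb E[1/s]\,\big(\mathbb E_{\tilde\Pi}[b]-r\big).$$

If $U(x)\le\epsilon$, it follows that $\|(I-\Omega)x\|=\|\mathbb E_{\tilde\Pi}[x-y]\|\le\mathbb E_{\tilde\Pi}[b]\le r$. ∎

Theorem 3.2 is the case $x=\mu_{\mathbb P}$.

For the corollary, let $Q$ be the projection onto the orthogonal complement of $e_1,\dots,e_j$. Since $\operatorname{tr}\Omega\le1$, the remaining eigenvalues are at most $1/(j+1)$. Hence $\|(I-\Omega)x\|\ge\frac j{j+1}\|Qx\|$ for all $x$. The kernel $k_j$ has feature map $Qk(\xi,\cdot)$, so $\mathbb D_{k_j}(\mathbb P,\tilde{\mathbb P})=\|Q(\mu_{\mathbb P}-m)\|$, and the claim follows. ∎

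### A.2. Proof of Theorem 3.4

Translate so that $\mu_{\mathbb P_0}=0$. The set $\{U\le\epsilon\}$ is convex and weakly compact, so its projection onto $V$ is convex and compact. By the hypothesis on its support function, this projection contains the centred ball of radius $R$.

Fix $\eta>0$ and let $X$ be uniform on the boundary of that ball. Lift a finite $\eta$-net of the boundary to $\{U\le\epsilon\}$. As $U$ is 1-Lipschitz, this gives a measurable map $y$, taking finitely many values in $V^\perp$, such that $U(X+y(X))\le\epsilon+\eta$. Put $\bar y:=\mathbb E\,y(X)$.

For $z=z_1+z_2\in V\oplus V^\perp$, Jensen's inequality and Theorem 2.1 give

$$\begin{aligned}\mathbb E\|X+y(X)-z\|&\ge\sqrt{(\mathbb E\|X-z_1\|)^2+(\mathbb E\|y(X)-z_2\|)^2}\\&\ge\sqrt{\|z_1\|^2+(1-1/j)R^2+\|\bar y-z_2\|^2}\\&=\sqrt{\|\bar y-z\|^2+(1-1/j)R^2}.\end{aligned}$$

Integrate over the law of $Z$ and let $\eta\to0$. This shows $\Psi(\sqrt{1-1/j}\,R)\le\epsilon=\Psi(r)$, and $\Psi$ is strictly increasing. Sharpness was shown in Section 4.1. ∎

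### A.3. Proof of Proposition 3.5

For $\mathbb P\in\mathcal E_\epsilon(\Pi)$ and any dual feasible point,

$$\mathbb E_{\mathbb P}[f]\le g_0+\mathbb E_\Pi\langle g_\theta,\mu_{\mathbb P}\rangle\le g_0+\mathbb E_\Pi\langle g_\theta,Z\rangle+\lambda\epsilon.$$

Conversely, $U(\mu_{\tilde{\mathbb P}})<\epsilon$ by (2), so Slater's condition holds. For some $\lambda\ge0$, the primal value therefore equals

$$\sup_{\mathbb P}\big\{\mathbb E_{\mathbb P}[f]-\lambda U(\mu_{\mathbb P})\big\}+\lambda\epsilon=\sup_{\mathbb P}\min_{\|g_\theta\|\le\lambda}\big\{\mathbb E_{\mathbb P}[f]+\mathbb E_\Pi\langle g_\theta,Z-\mu_{\mathbb P}\rangle\big\}+\lambda\epsilon.$$

The minimum is over a convex, weakly compact subset of $L^2(\Pi;\mathcal H_k)$. The objective is affine in each argument and weakly continuous in $g$. The minimax theorem of Fan (1953) thus exchanges the two operations. It remains to set $g_0:=\sup_\xi\{f(\xi)-\mathbb E_\Pi[g_\theta(\xi)]\}$. ∎

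### A.4. Proof of Theorem 3.6

We first show that the one-dimensional Gaussian is extremal. The second step uses the cut criterion of Karlin and Novikoff (1963).

**Lemma A.2.** *Let $\rho\ge q_\delta$, let $N$ be integrable and independent of $G$, and let $h$ be non-decreasing, convex and Lipschitz on $[0,\infty)$. Then*

$$\mathbb E\,h\Big(\sqrt{c_\delta^2\rho^2+G^2+N^2}\Big)\le\mathbb E\,h\Big(\sqrt{(\rho-G)^2+N^2}\Big).$$

*Proof.* Write $c=c_\delta$, $W_1=|\rho-G|$, $W_2=\sqrt{c^2\rho^2+G^2}$ and $J(\rho)=\mathbb EW_1-\mathbb EW_2$.

*Comparison of means:* For $\rho>0$,

$$J'(\rho)=2\Phi(\rho)-1-c^2\rho\,\mathbb E(c^2\rho^2+G^2)^{-1/2}.$$

The first part is $2\Phi(\rho)-1=\rho\pi^{-1/2}\int_0^{1/2}y^{-1/2}e^{-y\rho^2}dy$. For the second, use $b^{-1/2}=\pi^{-1/2}\int_0^\infty t^{-1/2}e^{-tb}dt$ and $\mathbb Ee^{-tG^2}=(1+2t)^{-1/2}$, and substitute $y=c^2t$. We obtain

$$\frac{\sqrt\pi\,e^{\rho^2/2}}{\rho}J'(\rho)=\int_0^\infty\Big[\mathbf 1_{\{y<1/2\}}-\frac{c}{\sqrt{1+2y/c^2}}\Big]e^{(1/2-y)\rho^2}\frac{dy}{\sqrt y}.$$

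The bracket has the sign of $1/2-y$, so the right side increases with $\rho$. Since $J(0)=J(q_\delta)=0$, the derivative vanishes somewhere in $(0,q_\delta)$ and is non-negative afterwards. Thus $J(\rho)\ge0$ for $\rho\ge q_\delta$.

*Comparison of tails:* Let $p_1,p_2$ be the densities of $W_1,W_2$. Then $p_2=0$ on $(0,c\rho)$, while for $t>c\rho$,

$$\frac{p_1(t)}{p_2(t)}=e^{-(1+c^2)\rho^2/2}\cosh(\rho t)\sqrt{1-c^2\rho^2/t^2}.$$

This ratio increases from $0$ to $\infty$, so $p_1-p_2$ has sign pattern $+,-,+$. The function $H(t):=\Pr(W_1>t)-\Pr(W_2>t)$ vanishes at $0$ and at $\infty$. It is therefore non-positive up to some $t_0>0$ and non-negative afterwards.

For non-decreasing, convex, Lipschitz $g$ with right derivative $g'$, it follows that

$$\mathbb Eg(W_1)-\mathbb Eg(W_2)=\int_0^\infty g'H\ge g'(t_0)\int_0^\infty H=g'(t_0)J(\rho)\ge0.$$

Apply this conditionally on $N$, with $g(t)=h(\sqrt{t^2+N^2})$. ∎

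*Proof of Theorem 3.6.* Centre at the predictive and rescale, so that the embeddings $Y_n$ converge to $Y\sim\mathcal N(0,\Sigma)$, where $\Sigma$ has largest eigenvalue $1$ with unit eigenvector $e_1$. Rescale $R_n$ and $\epsilon_n$ accordingly.

The functions $U_n(x)=\mathbb E\|x-Y_n\|$ converge uniformly to $U(x)=\mathbb E\|x-Y\|$. Hence $U_n(Y_n)\to U(Y)$ in law, and $(\epsilon_n)$ is bounded. It suffices to argue along subsequences with $\epsilon_n\to\epsilon$, for which

$$\Pr(U(Y)<\epsilon)\le1-\delta\le\Pr(U(Y)\le\epsilon).\tag{4}$$

The support of $Y$ is a non-zero subspace, so $\|Y\|$ has a strictly increasing distribution function on $[0,\infty)$. Thus $R_n$ converges to its unique $(1-\delta)$-quantile $R$. Since $\|Y\|\ge|\langle Y,e_1\rangle|$, we have $R\ge q_\delta$.

The identity $\sqrt b=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-tb})t^{-3/2}dt$ gives

$$U(x)=\frac1{2\sqrt\pi}\int_0^\infty\Big(1-\frac{\exp(-t\langle x,(I+2t\Sigma)^{-1}x\rangle)}{\sqrt{\det(I+2t\Sigma)}}\Big)\frac{dt}{t^{3/2}}.$$

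Hence $U(x)\ge U(\|x\|e_1)$, and the latter is strictly increasing in $\|x\|$. Define $\rho\ge0$ by $U(\rho e_1)=\epsilon$. Then $\{U\le\epsilon\}\subseteq\{\|x\|\le\rho\}$, and (4) gives $\rho\ge R\ge q_\delta$. In particular, $U(0)<\epsilon$.

By symmetry $m=0$. Lemma A.1 shows that $\{U\le\epsilon\}$ contains the centred ball of radius $r$, where $\mathbb E\sqrt{r^2+\|Y\|^2}=U(\rho e_1)$. Lemma A.2, with $h(t)=t$, $G=\langle Y,e_1\rangle$ and $N=\|Y-Ge_1\|$, gives $r\ge c_\delta\rho$. By convexity, $U<\epsilon$ in the interior of this ball, so (4) gives $r\le R$. Altogether,

$$c_\delta\rho\le r\le R\le\rho.$$

For $c<c_\delta$ we therefore have $cR<r$ and $R/c>\rho$. Since $U$ is convex and $U(0)<\epsilon$, it stays below $\epsilon$ by a fixed margin on any centred ball of radius less than $r$. Likewise, it exceeds $\epsilon$ by a fixed margin outside any centred ball of radius greater than $\rho$. Uniform convergence of $U_n$ now gives both inclusions. Sharpness was shown in Section 4.2. ∎

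### A.5. Proof of Theorem 3.8

We average over placements, in the spirit of the Hunt–Stein theorem, to turn $d$ into a convex function of Euclidean distance. A growth argument controls the boundary effect of averaging over translations.

*A comparison for convex functions of distance:* In both cases there is a random vector $X\in K$, independent of $Y$, such that

$$\mathbb E\,h\Big(\sqrt{r_0^2+|Y|^2}\Big)\le\mathbb E\,h(|X-Y|)\tag{5}$$

for all non-decreasing, convex, Lipschitz $h$. In case (a), take $X$ uniform on the boundary of $K$, and apply Jensen's inequality and Theorem 2.1 conditionally on $Y$. In case (b), take $X$ to be an endpoint of the longest axis. Then $R$ is at least $q_\delta$ times the standard deviation along that axis, and Lemma A.2 applies after rescaling.

*Averaging the discrepancy:* Let $u$ be uniform on the unit sphere of $\mathbb R^{j+1}$. For $0<b\le3/4$ and $0\le s\le1/4$, set

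$$h_b(s):=\int_{|t|\le b}\mathbb E_u[d(t+su,t)]\,dt.$$

This is non-negative, convex in $s$, zero at $s=0$, and bounded uniformly in $b$. Keep $h_b$ on $[0,1/8]$ and continue it linearly with its left derivative at $1/8$. The result is non-decreasing, convex and $A'$-Lipschitz, with $A'$ independent of $b$. It satisfies $h_b(\kappa s)\ge\kappa h_b(s)$ for $\kappa\ge1$.

Put $L:=\lambda^{-1/4}$ and $\tau:=\lambda L=\lambda^{3/4}$, and take $\lambda$ small enough that $\lambda(R+L)\le1/8$. Let $O$ be Haar distributed. For $|x|\le R$, $|y|\le L$ and $b\in[1/4,1/2]$, the substitution $t'=t+\lambda Oy$ gives

$$h_{b-\tau}(\lambda|x-y|)\le\int_{|t|\le b}\mathbb E_O[d(t+\lambda Ox,t+\lambda Oy)]\,dt\le h_{b+\tau}(\lambda|x-y|).\tag{6}$$

*Growth:* Suppose that no placement at scale $\lambda$ has the stated property. Then every placement satisfies

$$\mathbb E\,d(T(\gamma e),T(Y_\lambda))>\mathbb E\,d(T(X),T(Y_\lambda)).$$

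Define $F(b):=\mathbb E\,h_b\big(\lambda\sqrt{\gamma^2+|Y_\lambda|^2}\big)$. Averaging the last display over placements, and using (6) and then (5), we obtain

$$F(b+\tau)\ge\mathbb E\,h_{b-\tau}(\lambda|X-Y_\lambda|)\ge\mathbb E\,h_{b-\tau}\Big(\lambda\sqrt{r_0^2+|Y_\lambda|^2}\Big)-\eta_\lambda.\tag{7}$$

The truncation error is

$$\eta_\lambda:=\frac{A'\lambda\,\mathbb E[(R+|Y|)\mathbf 1_{\{|Y|>L\}}]}{\Pr(|Y|\le L)}.$$

It decays faster than any power of $\lambda$, since $Y$ is bounded or Gaussian.

There is $\beta>0$ such that, for small $\lambda$ and $|y|\le L$,

$$\sqrt{\frac{r_0^2+|y|^2}{\gamma^2+|y|^2}}\ge\sqrt{\frac{r_0^2+L^2}{\gamma^2+L^2}}\ge1+2\beta\lambda^{1/2}.$$

Assumption 3.7 also gives $F(b-\tau)\ge a'\lambda^p$ for a constant $a'>0$. So $\eta_\lambda\le\beta\lambda^{1/2}F(b-\tau)$ for small $\lambda$, and (7) becomes

$$F(b+\tau)\ge(1+\beta\lambda^{1/2})F(b-\tau)\qquad\text{for all }b\in[1/4,1/2].$$

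Apply this at $b=1/4+2i\tau$ for the integers $0\le i\le1/(8\tau)$. Since $F\le A'$, we conclude that

$$A'\ge a'\lambda^p(1+\beta\lambda^{1/2})^{\lambda^{-3/4}/8}\ge a'\lambda^p\exp(\beta\lambda^{-1/4}/16).$$

This is false for all sufficiently small $\lambda$. Sharpness was shown in Sections 4.1 and 4.2. ∎

### A.6. Proof of Proposition 3.9

Let $\ell:=\mathbb E\|Y\|$, so that $\|x\|\le U(x)\le\|x\|+\ell$. It suffices to prove $\ell\le0.73\epsilon$.

The difference of two independent copies of $Y$ has the law of $\sqrt2\,Y$, so $\mathbb EU(Y)=\sqrt2\,\ell$. Write $Y$ as a linear image of a standard Gaussian vector. The norm $\sigma$ of this map is the largest standard deviation of a unit linear functional of $Y$, so $\sigma\le\sqrt{\pi/2}\,\ell$.

As $U(Y)$ is a $\sigma$-Lipschitz function of that vector and $\Phi(1.64)<0.95$, Gaussian isoperimetry (Borell, 1975) gives $\Pr(U(Y)>\epsilon+\sigma t)\le1-\Phi(1.64+t)$ for $t\ge0$. Integrating,

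$$\sqrt2\,\ell\le\epsilon+\sigma\,\mathbb E(G-1.64)_+\le\epsilon+0.022\sigma\le\epsilon+0.028\ell.$$

Hence $\ell\le0.73\epsilon$. ∎

### A.7. Proof of Theorem 3.10

Let $W:=\mathbb D_k(\mathbb P^\star,\mathbb P_{\theta_k(\mathbb Q)})$ and $\Delta:=\inf_\theta\mathbb D_k(\mathbb P^\star,\mathbb P_\theta)$. As in the proof of Theorem 3.6 of Dellaporta et al. (2025), the triangle inequality gives $\Delta\le W\le\Delta+2\mathbb D_k(\mathbb Q,\mathbb P^\star)$. Therefore, conditionally on the data,

$$\operatorname{Var}W\le4\,\mathbb E\,\mathbb D_k^2(\mathbb Q,\mathbb P^\star)\le4\,\mathbb D_k^2(\mathbb F',\mathbb P^\star)+4M/n.$$

The last step sums the Dirichlet Process identity $\operatorname{Var}(\mathbb E_{\mathbb Q}[g])=\operatorname{Var}_{\mathbb F'}(g)/(n+\alpha+1)$ over an orthonormal basis of $\mathcal H_k$.

Next,

$$\mathbb D_k(\mathbb F',\mathbb P^\star)\le\mathbb D_k(\mathbb P_n,\mathbb P^\star)+\frac{2\sqrt M\alpha}{n+\alpha}\le\mathbb D_k(\mathbb P_n,\mathbb P^\star)+\sqrt{M\alpha/n}.$$

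The quantity $\mathbb D_k(\mathbb P_n,\mathbb P^\star)$ has mean at most $\sqrt{M/n}$ and bounded differences $2\sqrt M/n$. By McDiarmid's inequality, it is at most $\sqrt{M/n}\,(1+\sqrt{2\log(1/\delta)})$ with probability at least $1-\delta$. On this event, $\operatorname{Var}W\le C/n$.

By (1), $\mathbb EW^2=\epsilon_\star^2+v$. If $\mathbb D_k^2(\mathbb P,\bar{\mathbb P})\le\epsilon_\star^2-C/n$, then Jensen's inequality and (1) give

$$\big(\mathbb E_\Pi\mathbb D_k(\mathbb P,\mathbb P_\theta)\big)^2\le\mathbb D_k^2(\mathbb P,\bar{\mathbb P})+v\le\mathbb EW^2-\operatorname{Var}W=(\mathbb EW)^2.$$

Finally, $\mathbb P^\star\in\mathcal E_\epsilon(\Pi)$ means that $\mathbb EW\le\epsilon$. Hence $\mathbb P\in\mathcal E_\epsilon(\Pi)$. ∎
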